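# EXACT-ORDER MISCLASSIFICATION RATES FOR TRANSLATION-INVARIANT DYADIC SEGMENTATION OF TWO-CLASS IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine what is gained when a complexity-penalised *Recursive Dyadic Partition* of an image is recomputed for every shift of the grid and the labels are put to a majority vote. We treat two classes with known densities, in Gaussian white noise of level $\varepsilon$ and dimension $d\ge2$, with one label per cell and a deterministic penalty $\beta$ per cell. Let $h\asymp(\beta\varepsilon^2)^{1/d}$, $h\le1$, be the resulting cell size. If $\beta$ exceeds a large multiple of $\log(1/\varepsilon)$, the worst-case misclassified volume over sets with uniformly $C^{1,1}$ boundary has exact order $\varepsilon h^{1-d/2}+h^{(2d+1)/(d+1)}$. For smooth convex sets of positive curvature the second term is $h^2$.

Together with lower bounds for all smaller penalties, this gives the best rates of the vote in the two cases: $\varepsilon^{2(2d+1)/(d(d+3))}$ and $\varepsilon^{4/(d+2)}$. A single randomly shifted tree cannot improve on $\varepsilon^{2/d}$. For $d\ge3$ the vote therefore gains a power of $\varepsilon$, but only with a polynomially large penalty. For $d=2$ it has the same rate $\varepsilon$ over a polynomial range of penalties.

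KEYWORDS: Recursive dyadic partition; Cycle spinning; Majority vote; Horizon model; Choice of penalty.

## 1. INTRODUCTION

In this paper we ask whether the penalty that suits one dyadic tree also suits a vote among its translates. The question arises from the method of Antoniadis, Bigot and von Sachs (2006) for images whose pixels carry curves. After dimension reduction and clustering, these authors aggregate pixels by a penalised *recursive dyadic partition* (RDP). Their risk bound concerns one partition, and they tune the penalty on the L-curve of one partition. Their final segmentations, however, insert this penalty into a translation-invariant version of the RDP. We show that, when the shifts are combined by a vote, this last step can change both the rate of convergence and the order of magnitude of the right penalty.

For a single tree much is known. Kolaczyk *et al.* (2005) bound the Hellinger risk in the planar horizon model. Girard (2010) obtains the excess misclassification rate $(\log N/N)^{1/d}$ for $N$ pixels, and Scott and Nowak (2006) give related results for dyadic classifiers. These rates correspond to Lipschitz boundaries. The usual way to exploit a smoother boundary is to allow oblique cuts inside the cells (Donoho 1999, Binev *et al.* 2014).

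Averaging over shifts goes back to Coifman and Donoho (1995). It is used for segmentation by Kolaczyk *et al.* (2005), and in the form of a vote by Willett and Nowak (2007), whose risk bounds again concern one tree. That voting smooths the staircase boundaries of trees is a familiar picture (Dietterich 2000). Forests are known to converge faster than trees for smooth regression functions and partitions drawn independently of the responses (Arlot and Genuer 2014, Mourtada *et al.* 2020). Arias-Castro and Donoho (2009) analyse fixed-window median filters at an edge. In our problem the signal has a jump and every partition is fitted to the same data, so the label of a point can depend on observations far away from it. We know of no earlier determination of the risk of the vote in this situation.

For two known classes in white noise, and penalties of at least logarithmic size, we give upper and lower bounds that match up to constants. The lower bounds extend to all smaller penalties. Three conclusions follow. First, on a smooth positively curved convex set, the error of the vote can be as small as the *square* of the error of its trees. Second, for $d\ge3$ a constant or logarithmic penalty loses a power of the noise level. Third, the worst-case bias is not the usual $h^2$ of a smoother with bandwidth $h$. It is $h^{(2d+1)/(d+1)}$, because pruning transmits information over long distances along edges that are nearly parallel to the grid.

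Section 2 sets out the model and the estimator. Section 3 states the results and their consequences for the penalty. Section 4 applies them to pixel and voxel data, and Section 5 discusses their limits. The proofs are collected in the appendix.

## 2. THE SPATIAL FRAMEWORK AND THE VOTE OVER SHIFTS

### 2.1 Model description

Suppose that the retained wavelet coefficients of each of $N$ pixels have law $\mathcal N(\theta_1,\Sigma)$ or $\mathcal N(\theta_2,\Sigma)$, with known parameters, and let $\Delta^2=(\theta_1-\theta_2)^T\Sigma^{-1}(\theta_1-\theta_2)$. The log-likelihood ratio of a pixel, multiplied by $2/\Delta^2$, is Gaussian with mean $\pm1$ and standard deviation $2/\Delta$. We work with the white noise form of this model,

$$Y(A)=\int_Af_G+\varepsilon W(A),\qquad f_G=2\cdot 1_G-1,\qquad \varepsilon=\frac{2}{\Delta\sqrt N},\tag{1}$$

where $G$ is the region of the first class and $W$ is standard white noise on $\mathbb R^d$, $d\ge2$. The image is $[0,1]^d$. To avoid border conventions we assume that $Y$ is observed on $[-1,2]^d$. We return to pixels in Section 4.

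Fix $\rho\in(0,1/4]$, and write $B(x,r)$ for the open ball. We use two classes of regions.

- $\mathcal G$ consists of the closed sets $G$ such that each $z\in\partial G$ has a unit normal $\nu=\nu(z)$ with $B(z-\rho\nu,\rho)\subset G$ and $B(z+\rho\nu,\rho)\cap G=\emptyset$. It contains every horizon, that is, subgraph, of a function whose gradient is $1/\rho$-Lipschitz.
- $\mathcal G_+$ consists of the convex bodies in $[0,1]^d$ with $C^2$ boundary and principal radii of curvature in $[\rho,1/\rho]$.

By Blaschke's rolling theorem (Schneider 2014, Section 3.2), every $G\in\mathcal G_+$ belongs to $\mathcal G$ and lies in the closure of $B(z-\nu(z)/\rho,1/\rho)$ for each $z\in\partial G$.

### 2.2 Penalised partitions and their vote

For a shift $s\in[0,1)^d$, the *dyadic cubes* are $s+2^{-j}(k+[0,1)^d)$, with $j\ge0$ and $k\in\mathbb Z^d$. Those with $j=0$ are the *roots*. Let $A$ be a finite union of dyadic cubes. A cube is *mixed* for $A$ if it meets both $A$ and its complement, and $m_Q(A)$ denotes the number of mixed dyadic cubes contained in $Q$, including $Q$ itself.

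The coarsest RDP of $Q$ that represents $A$ has $1+(2^d-1)m_Q(A)$ cells, and the log-likelihood of $A$ is $2\varepsilon^{-2}Y(A)$ up to a constant. Charging $\beta$ per cell therefore amounts to maximising

$$Y(A)-\lambda\,m_Q(A),\qquad \lambda=(2^d-1)\beta\varepsilon^2/2,\tag{2}$$

over $A\subset Q$. This is bottom-up pruning with one class per cell, as in Section 2.2 of Antoniadis *et al.* (2006). A largest maximiser exists almost surely. Let $\hat G_s$ be the union of these maximisers over the roots, and put

$$\hat p(x)=\int_{[0,1)^d}1\{x\in\hat G_s\}\,ds,\qquad \hat G=\{\hat p>1/2\}.$$

We compare the vote $\hat G$ with one randomly shifted tree through

$$\mathcal R_{\rm vote}(G,\beta)=\mathbb E\,|(\hat G\triangle G)\cap[0,1]^d|,\qquad \mathcal R_{\rm tree}(G,\beta)=\int\mathbb E\,|(\hat G_s\triangle G)\cap[0,1]^d|\,ds .$$

The relevant lengths are

$$h=\lambda^{1/d},\qquad \bar h=\max(h,\varepsilon^{2/d}).$$

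Throughout, a *penalty* is a deterministic $\beta>0$ for which $h\le1$.

## 3. STATISTICAL PROPERTIES OF THE VOTE

In the statements below, $c,C,\beta_0,\varepsilon_0$ and the constants in $\asymp$ are positive and depend only on $d$ and $\rho$, and we assume $\varepsilon\le\varepsilon_0$. The upper bounds require

$$\beta\ge\beta_0\log(1/\varepsilon),\tag{3}$$

in which case $\bar h=h$.

### 3.1 An exact identity at a straight edge

The individual trees have no simple description, but their average on a straight edge does.

**Proposition 3.1.** *Let $H$ be a half-space and $|\eta|<1$. If the data are noiseless with density $f_H+\eta$, then $\hat p(z)=(1+\eta)/2$ for every $z\in\partial H$ and every penalty.*

The proof sweeps the edge through a cube. The maximum of (2) increases at twice the area of the part of the edge that is labelled as the first class, and its total increase is known. The same identity bounds the frequency of near-ties in the pruning. Applied to growing balls, it measures the bias due to curvature.

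### 3.2 Positively curved boundaries

**Proposition 3.2.** *For every $G\in\mathcal G_+$ and every penalty, $\mathcal R_{\rm tree}(G,\beta)\ge c\,\bar h$.*

**Proposition 3.3.** *For every $G\in\mathcal G_+$ and every penalty,*
$$\mathcal R_{\rm vote}(G,\beta)\ge c\,\big(\varepsilon\bar h^{1-d/2}+\bar h^2\big).$$
*Under (3),*
$$\mathcal R_{\rm vote}(G,\beta)\le C\,\big(\varepsilon h^{1-d/2}+h^2\big).$$

The first term is of order $h/\sqrt\beta$. The vote thus removes the staircase error of order $h$ and leaves a noise term and a curvature term.

### 3.3 General smooth boundaries

**Proposition 3.4.** *For every penalty,*
$$\sup_{G\in\mathcal G}\mathcal R_{\rm vote}(G,\beta)\ge c\,\big(\varepsilon\bar h^{1-d/2}+\bar h^{(2d+1)/(d+1)}\big).$$
*Under (3),*
$$\sup_{G\in\mathcal G}\mathcal R_{\rm vote}(G,\beta)\le C\,\big(\varepsilon h^{1-d/2}+h^{(2d+1)/(d+1)}\big).$$

Informally, the exponent arises as follows. A horizontal edge just above the bottom of a dyadic cube of side $\ell h$ cuts off a thin layer, which the pruning keeps or discards as a whole. A given point is decided by a near-tie of this kind for a fraction $\ell^{-d}$ of the shifts. A dent of depth $\ell^{1-d}h$ elsewhere in the layer reverses the decision, and bounded curvature permits a depth $(\ell h)^2$. The two agree when $\ell=h^{-1/(d+1)}$. The point then loses a fraction $h^{d/(d+1)}$ of its votes, and the estimated edge moves by $h$ times this fraction.

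### 3.4 Choosing the penalty

Minimising these bounds over $h$ gives the best performance of the vote.

**Corollary 3.5.** *For every $G_0\in\mathcal G_+$,*
$$\inf_\beta\mathcal R_{\rm vote}(G_0,\beta)\asymp\varepsilon^{\frac4{d+2}},\qquad \inf_\beta\sup_{G\in\mathcal G}\mathcal R_{\rm vote}(G,\beta)\asymp\varepsilon^{\frac{2(2d+1)}{d(d+3)}},\qquad \inf_\beta\mathcal R_{\rm tree}(G_0,\beta)\ge c\,\varepsilon^{\frac2d}.$$
*For $d\ge3$, the first two orders are attained if and only if $\beta$ is of order $\varepsilon^{-4/(d+2)}$ and $\varepsilon^{-4/(d+3)}$ respectively. For $d=2$, both orders equal $\varepsilon$. They are attained by every $\beta$ that satisfies (3) and is at most $\varepsilon^{-1}$ and $\varepsilon^{-4/5}$ respectively.*

For $d\ge3$ the best vote is therefore formed from trees that are each pruned far too much. Both rates are slower than the minimax order $\varepsilon^{4/(d+1)}$ for twice differentiable boundaries (Korostelev and Tsybakov 1993, with sample size $\varepsilon^{-2}$). By the lower bounds, no deterministic choice of penalty closes this gap.

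## 4. EXAMPLES: PIXELS AND VOXELS

Suppose now that we observe independent $y_i\sim\mathcal N(f_G(x_i),4/\Delta^2)$ on cubic pixels $I_i$ of volume $1/N$ and centre $x_i$. With an independent simulated white noise $W'$, put

$$Y(A)=\sum_i\Big[y_i|A\cap I_i|+\varepsilon\big\{W'(A\cap I_i)-N|A\cap I_i|\,W'(I_i)\big\}\Big].\tag{4}$$

**Proposition 4.1.** *Under (3), the vote computed from (4) satisfies the upper bounds of Propositions 3.3 and 3.4 with an additional term $CN^{-1/d}$.*

For a planar image with fixed contrast $\Delta$, the risk over $\mathcal G$ is thus $O(N^{-1/2})$, without a logarithm, whenever $C\log N\le\beta\le N^{2/5}$. As far as this rate is concerned, the penalty needs no fine calibration.

For a volume ($d=3$) in model (1), a single tree has error at least of order $(N\Delta^2)^{-1/3}$. The vote attains $(N\Delta^2)^{-7/18}$ over $\mathcal G$ and $(N\Delta^2)^{-2/5}$ over $\mathcal G_+$. On a voxel grid our bound also contains the resolution $N^{-1/3}$, so there the gain concerns weak contrast, $\Delta\to0$.

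## 5. CONCLUSION

A translation-invariant RDP has its own rate and its own best penalty, and neither can be read from the risk of one tree. In the plane the vote gives insensitivity to the penalty. In higher dimension it gives a faster rate, provided the penalty is polynomially large.

Our analysis is restricted to two known classes with a common covariance, one label per cell, a continuum of shifts and deterministic penalties. Below the level (3) we prove only lower bounds. Cells carrying mixture weights, as in the mixlets of Kolaczyk *et al.* (2005), are not covered, because our proofs use monotonicity of the labels in the data. We also leave open how to select the penalty of Corollary 3.5 from the data.

## APPENDIX

**Notation and elementary facts.** We multiply lengths by $1/h$ and divide $Y$ by $\lambda$. Risks and integrals over $\partial G$ remain in the original units. Identifying a function with its integral over sets, the data become $y=f_G+w$, where

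$$w=\sigma W,\qquad \sigma=\varepsilon h^{-d/2}=\{2/((2^d-1)\beta)\}^{1/2},$$

and each mixed cube costs 1. Note that $\varepsilon h^{1-d/2}=h\sigma$.

Write $1/h=a2^K$ with $a\in(1/2,1]$. A dyadic cube of side $a2^k$ has *level* $k$, and cubes of level 0 are *atoms*. Let $V_Q(y)$ be the maximum of $y(A)-m_Q(A)$ over unions of atoms $A\subset Q$, and let $A_Q(y)$ be the largest maximiser. We call this the *restricted* problem. The cube $Q$ is *empty*, *full* or *split* according as $A_Q$ is $\emptyset$, $Q$ or neither. The following facts hold for both the restricted and the original problem.

(F1) We have $m_Q(A\cup A')+m_Q(A\cap A')\le m_Q(A)+m_Q(A')$, as one checks cube by cube. Hence a union of maximisers is a maximiser, and $A_Q(y)$ increases with $y$ (Topkis 1978).

(F2) We have $V_Q=\max\{0,S_Q,y(Q)\}$, where $S_Q=\sum_qV_q-1$ and $q$ runs over the children of $Q$. If $Q$ is split, then $V_Q=S_Q$ and $A_Q=\bigcup_qA_q$. For an atom in the restricted problem, $S_Q$ is omitted.

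(F3) If $q$ lies $j$ levels below $Q$, then $V_Q\ge V_q-j\ge y(q)-j$. So $Q$ is not empty if $V_q>j$. Likewise, $Q$ is not full if $y(q)<-j$.

Let $P_s$ and $E_s$ refer to the uniform shift, and let $Q_k$ be the cube of level $k$ containing the origin. The position of the origin in $Q_k$ is uniform, and independent of the position of $Q_k$ in its root. Put

$$b_k(y)=1\{0\in A_{Q_k}(y)\},\qquad p_k(y)=P_s(b_k(y)=1),\qquad p=p_K .$$

By (F2), $b_k$ equals $0$, $1$ or $b_{k-1}$ according as $Q_k$ is empty, full or split. Two points $x,x'$ lie in different atoms with probability at most $2\sqrt d\,|x-x'|$. This gives:

(F4) At each level, the restricted vote is a $2\sqrt d$-Lipschitz function of the point.

Let $e_k$ be the supremum of $|w(q)|/a^d$ over all axis-parallel cubes $q\subset[-2^k,2^k]^d$ of side at most $a$, and let $\bar e=\sum_{k=0}^K2^{-k}e_k$. The supremum of a Brownian sheet on a fixed box has Gaussian tails, so a union bound gives

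$$P(e_k>u)\le C2^{kd}e^{-cu^2/\sigma^2},\qquad \mathbb Ee_k\le C\sigma\sqrt{k+1},\qquad \mathbb E\bar e\le C\sigma .$$

Let $\Omega_k=\{e_k\le\eta_0\}$, where $\eta_0\le2^{-d-1}$ is a small constant. *On $\Omega_k$ the restricted and original problems in $Q_k$ have the same maximisers, for every shift.* Indeed, a set that is not a union of atoms has a mixed cube of side at most $a$ with no mixed child. Relabelling the minority of these children saves at least 1 and loses at most $1/2+2^{d-1}\eta_0<1$. By continuity of the sheet, the same argument almost surely excludes all sufficiently small mixed cubes, so (2) has a maximiser.

Under (3) we have $h\ge\varepsilon$. Taking $\beta_0$ large, $P(\Omega_K^c)$ and the other quantities below of the form $C\varepsilon^{-2d}e^{-c/\sigma^2}$ are at most $\varepsilon^3$. We call them *negligible*. Finally, the Cameron–Martin formula and the Cauchy–Schwarz inequality give:

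(F5) If an event has probability at least $1/2$ after a function $g$ is added to the data, then its original probability is at least $\frac14\exp(-\|g\|_2^2/\sigma^2)$.

For a unit vector $\nu$, write $H_t=\{\nu\cdot x\le t\}$, $H=H_0$, $D_R=B(-R\nu,R)$ and $D_\infty=H$. We denote by $h_0$ a small constant depending on $d$ and $\rho$. In Lemmas A.1–A.5, $w$ is any fixed additive set function, and $c,C$ depend only on $d$.

**Lemma A.1.** *Fix a dyadic cube $Q$ of level at least 0. Let $\varphi(x)$ be $\nu\cdot x$ or $|x|$, and put $y_u=f_{\{\varphi\le u\}}+w$. Then $V(u)=V_Q(y_u)$ is Lipschitz and, for almost every $u$,*
$$V'(u)=2\,{\rm area}\big(A_Q(y_u)\cap\{\varphi=u\}\big).$$
*Consequently, for every interval $\mathcal I$,*
$$\big|\{x\in Q:\ x\in A_Q(y_{\varphi(x)}),\ V(\varphi(x))\in\mathcal I\}\big|=\tfrac12\,\big|\mathcal I\cap[V_Q(w-1),V_Q(w+1)]\big|.\tag{5}$$

*Proof.* For each of the finitely many candidates $A$, the function $u\mapsto y_u(A)$ is Lipschitz with derivative $2\,{\rm area}(A\cap\{\varphi=u\})$. Where these functions and $V$ are all differentiable, $V'$ equals the derivative for any maximiser. The coarea formula then shows that the left side of (5) is $\frac12\int V'(u)1\{V(u)\in\mathcal I\}\,du$. Since $V$ is nondecreasing, (5) follows. ∎

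**Proof of Proposition 3.1.** Since $|f_H+\eta|<2$, the relabelling argument shows that the restricted problem is the original one. Shifting the grid is the same as fixing $Q$ and passing the edge through a uniform point of $Q$. Apply (5) with $w=\eta$ and $\mathcal I=\mathbb R$. As $V_Q(\eta-1)=0$ and $V_Q(\eta+1)=(1+\eta)|Q|$, we obtain

$$p_k(f_H+\eta)=(1+\eta)/2,\qquad 0\le k\le K.\tag{6}$$

This proves the proposition. ∎

Taking complements gives $V_Q(y)-V_Q(-y)=y(Q)$. White noise is stationary and symmetric, so (5) also yields

$$\mathbb E\,p_k(f_H+\sigma W)=1/2.\tag{7}$$

**Lemma A.2.** *Let $|\eta|\le1/4$, $0\le k\le K$, $e_k\le1/4$ and $4^k\le R\le\infty$. Put $y=f_H+\eta$, $y'=f_{D_R}+\eta+w$ and $z_i=C2^{i(d-1)}(e_i+4^i/R)$. Then*
$$P_s\big(b_k(y)\ne b_k(y')\big)\le C(\bar e+2^k/R).$$
*If $\eta=0$, then also $V_{Q_k}(y')\ge\frac34V_{Q_k}(y)-z_k$.*

*Proof.* Let $Q=Q_i$ with $i\le k$, and put $A=A_Q(y)$, $A'=A_Q(y')$. In $Q$, the set $H\setminus D_R$ lies within distance $d4^i/R\le d$ of $\partial H$. Hence, except on $C2^{i(d-1)}$ atoms, both data have mean density at least $1/2$ on atoms inside $H$ and at most $-1/2$ on the others. On every atom their mean densities are at most $3/2$ in absolute value.

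Let $H^\circ$ be the union of the atoms of $Q$ contained in $H$. Every cube mixed for $H^\circ$ meets $\partial H$, so $m_Q(H^\circ)\le C2^{i(d-1)}$. Comparing each maximiser with $H^\circ$ gives
$$|A\triangle H^\circ|+|A'\triangle H^\circ|\le C2^{i(d-1)} .$$
Also $|Q\cap H\setminus D_R|\le C2^{i(d-1)}4^i/R$. Since $A'$ is at least as good as $A$ for $y'$, it follows that
$$y(A')-m_Q(A')\ge V_Q(y)-z_i.\tag{8}$$
If $\eta=0$, the same comparison gives $|A|\le V_Q(y)+C2^{i(d-1)}$. Using $A$ as a candidate for $y'$ then proves the second assertion.

Now suppose that $i$ is the first level at which the two labels differ. To the states empty, split and full attach the numbers $0$, $S_Q(y)$, $y(Q)$ and the nested sets $\emptyset\subset\bigcup_qA_q(y)\subset Q$. By (F2) and (8), the numbers attached to the states of $Q$ under $y$ and $y'$ differ by at most $z_i$. The labels agree at the lower levels, so the origin lies in exactly one of the two attached sets.

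Fix $Q$ and sweep the edge through it. By Lemma A.1, the difference of two attached numbers is monotone, with derivative twice the area of the edge within the difference of the two sets. As in (5), the event just described has probability at most $z_i/|Q|$ for each pair of states. Summing $3z_i/|Q_i|$ over $i\le k$ completes the proof. ∎

**Lemma A.3.** *Let $h\le h_0$ and $R=\rho/(4h)$. There are integers $J_k\ge0$, depending only on the position of $Q_k$ in its root, with $E_sJ_k\le C$ and the following property. Suppose that $y$ has mean density at least $1/2$ on all atoms of the root inside some ball of radius $R$ at distance at most 1 from the origin. Then $Q_{k+j}$ is not empty for $J_k<j\le K-k$. The same holds with "at most $-1/2$" and "not full".*

*Proof.* The cube $Q_{k+j}$ contains the $2^{k+j/2}$-neighbourhood of $Q_k$ except with probability $C2^{-j/2}$. Let $J_k$ be the maximum of a large constant and the last $j$ for which this fails. Then $E_sJ_k\le C$. For $j>J_k$, the cube $Q_{k+j}$ contains a dyadic cube $q$ inside the given ball, of side at least $c\min(2^{k+j/2},R)\ge1$. Since $K\le1+\log_2(1/h)$, we have $y(q)\ge|q|/2>k+j$, and (F3) applies. ∎

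**Lemma A.4.** *If $h\le h_0$, $R=\rho/(4h)$ and $e_K\le1/4$, then*
$$p(f_{D_R}+w)\ge1/2-C\big(\bar e+R^{-d/(d+1)}\big).$$

*Proof.* Choose $k$ with $2^k\le R^{1/(d+1)}<2^{k+1}$, and use Lemma A.2 with $\eta=0$. Suppose that $b_k(y)=b_k(y')=1$ and $V_{Q_k}(y)>2(J_k+z_k)$. Then $V_{Q_k}(y')>J_k$. By (F3) and Lemma A.3 no ancestor of $Q_k$ is empty for $y'$, so $b_K(y')=1$. Applying (5) conditionally on $J_k$, we find
$$p(y')\ge\frac12-\frac{E_sJ_k+z_k}{|Q_k|}-C(\bar e+2^k/R)\ge\frac12-C\big(\bar e+2^{-kd}+2^k/R\big).\qquad∎$$

**Lemma A.5.** *If $h\le h_0$, $R=\rho/(4h)$, $e_K\le1/4$ and $0\le t\le1$, then*
$$p(f_{B(-R\nu,R+t)}+w)\ge p(f_{D_R}+w)+ct-C(\bar e+1/R).$$

*Proof.* Choose a constant $j_0$ with $P_s(J_k\le j_0)\ge1/2$ for all $k$. Let $Q$ have level $k_0$ and side $\ell=a2^{k_0}$, and let $Q^\circ$ consist of its points at distance at least $\ell/(16d)$ from $\partial Q$. We take the constant $k_0$ so large that the following holds:

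(∗) On each side of any hyperplane meeting $Q^\circ$, and at distance at least 2 from it, $Q$ contains a dyadic cube of volume greater than $2(k_0+j_0)$.

We first prove that, for $|\eta|\le1/4$ and $0\le t\le1$,
$$P_s\big(0\in Q_{k_0}^\circ,\ b_{k_0}(f_H+\eta)=0,\ b_{k_0}(f_{H_t}+\eta)=1\big)\ge ct.\tag{9}$$
Fix $Q=[0,\ell)^d$. By symmetry we may assume that all coordinates of $\nu$ are nonnegative. Put $A(u)=A_Q(f_{H_u}+\eta)$ and
$$\tau(x)=\min\{u:x\in A(u)\},\qquad T(x)=\tau(x)-\nu\cdot x .$$
The minimum exists because we use largest maximisers. The probability in (9) is $|U|/|Q|$, where $U=\{x\in Q^\circ:0<T(x)\le t\}$.

The function $\tau$ is nondecreasing in each coordinate. To see this, let the atom $I'$ be the upper neighbour of the atom $I$ in some coordinate, and suppose that $A(u)$ contains $I'$ but not $I$. Their smallest common dyadic ancestor is then mixed for $A(u)$. By (F2), $A(u)$ agrees with $A_q$ and $A_{q'}$ on its children $q\supset I$ and $q'\supset I'$. Reflection in their common face maps $q'$ to $q$ and $I'$ to $I$, and the data at the reflected point are at least those at the original point. By (F1), $I\subset A_q$, a contradiction.

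Let $q^-$ and $q^+$ be the children of $Q$ at its lowest and highest corners. For $x\in Q^\circ$, (∗) and (F3) show that $Q$ is split at $u=\nu\cdot x$. The label of $x$ is then its label in the child containing it. At most $1/8$ of $q^\pm$ lies outside $Q^\circ$. By (6), therefore, $\{T>0\}\cap Q^\circ$ fills at least $1/4$ of $q^-$, and $\{T\le0\}\cap Q^\circ$ fills at least $1/4$ of $q^+$. If $|U|\ge|q^-|/8$, then (9) holds. Otherwise $\{T>t\}\cap Q^\circ$ fills at least $1/8$ of $q^-$.

In that case take independent uniform points $x\in q^-$ and $x'\in q^+$, and put $x_\omega=(1-\omega)x+\omega x'$ for $0\le\omega\le1$. With probability at least $1/32$, this segment lies in $Q^\circ$ and $T(x)>t$, $T(x')\le0$. Along the segment $T$ has finitely many jumps, all upwards, and otherwise decreases at speed at most $\sqrt d\,\ell$. It therefore spends a time at least $t/(\sqrt d\,\ell)$ in $(0,t]$. Each $x_\omega$ has density at most $2^d/|q^-|$, so
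$$2^d|U|/|q^-|\ge t/(32\sqrt d\,\ell).$$
This proves (9).

Now let $y_t=f_{B(-R\nu,R+t)}+w$, $e=e_{k_0}$ and $\delta=d4^{k_0}/R$. For small $h_0$ we have $K\ge k_0$ and $\delta\le1$. On the atoms of $Q_{k_0}$,
$$y_t\ge f_{H_{t-\delta}}-e,\qquad y_0\le f_H+e .$$
Suppose that $0\in Q_{k_0}^\circ$ and $J_{k_0}\le j_0$. By (∗), (F3) and Lemma A.3, every $Q_k$ with $k\ge k_0$ is split for both $y_0$ and $y_t$, so that $b_K=b_{k_0}$ for both. By (6), the labels $b_{k_0}(f_H\pm e)$ differ with probability $e$. For $t\ge\delta$, (9) with $\eta=-e$ and the independence of $J_{k_0}$ give
$$P_s\big(b_K(y_0)=0,\ b_K(y_t)=1\big)\ge c(t-\delta)/2-e,$$
and for $t<\delta$ this is trivial. Since $b_K(y_t)\ge b_K(y_0)$ and $e\le2^{k_0}\bar e$, the lemma follows. ∎

From now on $w=\sigma W$. Define
$$\kappa(\nu,R)=\tfrac12-\mathbb E\,p(f_{D_R}+w),\qquad \bar\kappa(R)=\int_{S^{d-1}}\kappa(\nu,R)\,d\nu .$$
By (F1) and (7), $\kappa$ is nonnegative and nonincreasing in $R$. We treat it as the first variation of a nonlocal perimeter, following the point of view of Chambolle *et al.* (2015).

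**Lemma A.6.** *Under (3), $\bar\kappa(1/(\rho h))\ge ch$. If also $h\le h_0$, then $\bar\kappa(\rho/(4h))\le Ch$.*

*Proof.* Let $B_r=B(0,r)$ and
$$\Gamma(r)=|B_r|-\mathbb EE_s\sum_Q\{V_Q(f_{B_r}+w)-V_Q(w-1)\},$$
the sum being over the roots that meet $B_r$. By Lemma A.1 with $\varphi(x)=|x|$ and stationarity, the expected sum is $\int_{B_r}\{1-2\kappa(x/|x|,|x|)\}dx$. Hence
$$\Gamma(r)=2\int_0^ru^{d-1}\bar\kappa(u)\,du .$$
We claim that, for a constant $r_0$,
$$cr^{d-1}\le\Gamma(r)\le Cr^{d-1}\qquad\text{if }r_0+K\le r\le\varepsilon^{-2}.\tag{10}$$

The roots concerned contain at most $C\varepsilon^{-2d}$ atoms $I$, so $\sum_I\mathbb E(|w(I)|-a^d)_+$ is negligible. Since $0\le V_Q(y)\le\sum_{I\subset Q}y(I)_+$, the terms $V_Q(w-1)$ have negligible total expectation.

For the upper bound in (10), use as a candidate the union of the atoms inside $B_r$. Its volume is at least $|B_r|-Cr^{d-1}$, its noise has mean zero, and it has at most $C(r^{d-1}+K)$ mixed cubes.

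For the lower bound, only $Cr^{d-1}$ atoms meet the sphere. Up to a negligible term, therefore,
$$\mathbb E\sum_QV_Q(f_{B_r}+w)\le|B_r|-\sum_I\min(|I\cap B_r|,|I\setminus B_r|)+C\sigma r^{d-1}.$$
Each atom whose centre is within $a/4$ of the sphere contributes at least $c$ to the last sum. On average over the shift there are at least $cr^{d-1}$ such atoms. As $\sigma$ is small, (10) follows.

Monotonicity gives $\bar\kappa(R)\le d\,\Gamma(R)/(2R^d)$, which proves the second assertion. For the first, take $R=C_1/h$, with a constant $C_1\ge1/\rho$ so large that $R\ge r_0+K$. For a large constant $M$, (10) gives
$$R^{d-1}\le\Gamma(MR)-\Gamma(R)\le2\bar\kappa(R)(MR)^d/d .$$
Hence $\bar\kappa(1/(\rho h))\ge\bar\kappa(R)\ge ch$. ∎

**Proof of the upper bounds in Propositions 3.3 and 3.4.** The bounds are trivial for $h>h_0$. Let $h\le h_0$ and $R=\rho/(4h)$. Consider a point $x\in G$ at rescaled distance $t$ from $\partial G$, let $\nu$ be the normal at a nearest boundary point, and move $x$ to the origin. Then $G$ contains $B((t-4R)\nu,4R)$ and $B(0,t)$. One of these balls contains $B(-R\nu,R+\min(t,1))$. By (F1) and Lemma A.5, on $\Omega_K$,
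$$\hat p(x)\ge p(f_{D_R}+w)+c\min(t,1)-C(\bar e+1/R).$$

If $t\ge1$, Lemma A.4 and $\bar e\le2\eta_0$ show that $\hat p(x)>1/2$ on $\Omega_K$, provided $\eta_0$ and $h_0$ are small enough.

If $t<1$, use $p(f_H+w)\ge1/2-C\bar e$, which follows from (6) and Lemma A.2. On $\Omega_K$, an error at $x$ implies
$$ct\le Z:=C(\bar e+1/R)+p(f_H+w)-p(f_{D_R}+w).$$
The variable $Z$ is nonnegative, and its law depends on $x$ only through $\nu$. By (7),
$$\int_0^1P(Z\ge ct)\,dt\le\mathbb EZ/c\le C\{\sigma+h+\kappa(\nu,R)\}.$$

Points outside $G$ are treated by exchanging the classes. This is legitimate because, for each shift, the maximiser is almost surely unique. For $G\in\mathcal G$, normal coordinates are injective, with Jacobian bounded above and below, up to distance $\rho/2$ from $\partial G$. Also $\partial G\cap[-1,2]^d$ has bounded area. Integrating over $x$, we obtain
$$\mathcal R_{\rm vote}\le Ch\Big(\sigma+h+\int_{\partial G\cap[-1,2]^d}\{\kappa(\nu(z),R)+\kappa(-\nu(z),R)\}\,dz\Big)+\varepsilon^3 .$$
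Lemma A.4 gives $\kappa(\nu,R)\le C(\sigma+h^{d/(d+1)})$ for every $\nu$, which proves the bound over $\mathcal G$. For $G\in\mathcal G_+$, the map $z\mapsto\nu(z)$ is a bijection onto the sphere with Jacobian bounded above and below. The integral is then at most $Ch$ by Lemma A.6. ∎

**Proof of Proposition 3.2 and of the lower bound $c\,\varepsilon\bar h^{1-d/2}$.** Let $G\in\mathcal G_+$. Put the origin at a boundary point with normal $\nu$, so that $G\subset H$, and let $x=-t\nu$ with $0<t\le1$.

Let $\pi_k$ be the fraction of shifts for which some cube of level greater than $k$ containing $x$ is full in the original problem. Then $\pi_K=0$ and, for $k\ge0$,
$$\mathbb E\pi_k\le C(1+\sigma^2)2^{-k/2}.\tag{11}$$
Indeed, the cube of level $i$ contains $B(x,2^{i/2})$ except with probability $C2^{-i/2}$. For large $i$ it then contains a dyadic cube $q$ outside $H$ with $|q|\ge c2^i>2i$. By Chebyshev's inequality, $y(q)<-i$ except with probability $4\sigma^2/|q|$. Now apply (F3) and sum over $i>k$.

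*Case 1: $\sigma\le\sigma_1$, where $\sigma_1$ is a small constant.* Take $k=\min(K,\lceil4\log_2(1/\sigma)\rceil)$. Then $\mathbb E\pi_k\le C\sigma^2$, and $P(\Omega_k^c)\to0$ as $\sigma\to0$. By (F1) and (F4), outside an event of probability $P(\Omega_k^c)$,
$$\hat p(x)\le p_k(f_H+w)+2\sqrt d\,t+\pi_k.\tag{12}$$
With (7), this gives $\mathbb E\hat p(x)\le3/4$ for $t\le c$. Hence $\mathcal R_{\rm tree}\ge ch$.

For the vote, add $-M\sigma$ to the data on $[-2^{k_1},2^{k_1}]^d$. This is the same as taking $\eta=-M\sigma$ and adding $M\sigma$ to $w$ outside that box. When $e_k+M\sigma\le1/4$, (6) and Lemma A.2 bound the modified value of $p_k(f_H+w)$ by
$$\tfrac12-\tfrac12M\sigma+C\bar e+CM\sigma2^{-k_1}.$$
Choose the constants $k_1$ and $M$ large, and then $\sigma_1$ small. The modified value is then at most $1/2-\sigma$ with probability at least $1/2$. By (F5),
$$P\big(p_k(f_H+w)\le1/2-\sigma\big)\ge c_1,$$
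where $c_1>0$ does not depend on $\sigma_1$. Moreover $P(\pi_k>\sigma/2)\le C\sigma$. After decreasing $\sigma_1$, (12) shows that $x$ is misclassified with probability at least $c_1/2$ whenever $t\le c\sigma$. Hence $\mathcal R_{\rm vote}\ge ch\sigma$.

*Case 2: $\sigma>\sigma_1$.* Here $\bar h$ and $\varepsilon\bar h^{1-d/2}$ are both of order $\varepsilon^{2/d}$. We first find a dyadic side $\ell$, possibly smaller than $a$, such that
$$\ell^{d/2}\le C\min(\sigma,1/\sigma),\qquad \mathbb E\pi\le1/10,$$
where $\pi$ is the fraction of shifts with a full cube of side greater than $\ell$ containing $x$. For small $\varepsilon_0$, such an $\ell$ is less than the side of a root.

Suppose first that $\sigma\ge\sigma_2$, a large constant. Choose a dyadic side $\ell_0$ with $25\le\sigma\ell_0^{d/2}\le25\cdot2^d$. For a cube $q$ of this side, the mean of $y(q)$ is at most its standard deviation. Its negative part thus has expectation at least 2 and bounded variance. In a cube of side $2^j\ell_0$, removing the subcubes with $y(q)<0$ costs at most $2^{jd}$. By Chebyshev's inequality, this cube is full with probability at most $C2^{-jd}$. So $\ell=2^j\ell_0$ works for a large constant $j$, and it does so for *every* $x\in G$. If instead $\sigma_1<\sigma<\sigma_2$, take $\ell=a2^k$ for a large constant $k$ and use (11).

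Now add $-M\sigma\ell^{-d/2}$ to the data on $x+[-\ell,\ell]^d$. By (F1) this can only decrease $\pi$. For a cube $q=x+\ell\tilde q$ in this box, the new data satisfy
$$y(q)\le\sigma\ell^{d/2}\{\tilde W(\tilde q)-(M-C)|\tilde q|\},$$
where $\tilde W$ is a standard white noise. Take $M$ a large constant. By continuity of the sheet, with probability at least $3/4$ all these cubes have $y(q)<2^{-d}$, and those of side $\ell$ have $y(q)<0$.

A set $A$ for which $Q$ is mixed is, within $Q$, a disjoint union of at most $2^dm_Q(A)$ dyadic cubes. On this event, therefore, the cube of side $\ell$ containing $x$ is empty for every shift, and $\hat p(x)\le\pi$. Since $P(\pi\ge1/2)\le1/5$, (F5) shows that $x$ is misclassified with probability at least $c$ for the original data.

Thus $\mathcal R_{\rm vote}\ge c$ if $\sigma\ge\sigma_2$, and $\mathcal R_{\rm vote}\ge ch\ge c\,\varepsilon^{2/d}$ otherwise. Finally $\mathcal R_{\rm tree}\ge\mathcal R_{\rm vote}/2$, because at least half of the trees err wherever the vote does. ∎

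**Proof of the remaining lower bound in Proposition 3.3.** If (3) fails, the bound just proved dominates both $\bar h^2$ and $\bar h^{(2d+1)/(d+1)}$. So assume (3), and let $p^z$ be the restricted vote at $z\in\partial G$. By (F4), this vote misclassifies $z-t\nu(z)$ for $0<t<c(1/2-p^z)$. Hence
$$\mathcal R_{\rm vote}\ge ch\int_F(1/2-\mathbb Ep^z)\,dz-\varepsilon^3\tag{13}$$
for any $G\in\mathcal G$ and any part $F$ of $\partial G$ whose inner normal segments of length $\rho/2$ lie in $[0,1]^d$.

For $G\in\mathcal G_+$, the enclosing tangent ball and (F1) give $1/2-\mathbb Ep^z\ge\kappa(\nu(z),1/(\rho h))$. Lemma A.6 and (13) yield $\mathcal R_{\rm vote}\ge ch^2$. ∎

**Proof of the remaining lower bound in Proposition 3.4.** By Proposition 3.3, we may assume (3), $h\le h_0$ and $\sigma\le c_2h^{d/(d+1)}$, where $c_2$ is a small constant chosen below.

*Step 1: horizontal edges without noise.* Let $\mu=2^{d-1}$, let $k_2$ be a large constant, and put $u_0=a2^{k_2}/4$. For a cube of level $k_2+j$, let $X_j(u)$ be the value $V$ when the first class fills it up to height $u$ above its bottom face.

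We have $X_0(0)=0$ and $X_0(u_0)\ge1$. The function $X_0$ is the maximum of boundedly many functions, each linear between consecutive multiples of $a$. It is therefore piecewise linear with boundedly many pieces, and each slope is either 0 or at least $2a^{d-1}$.

Suppose that the first class stays below height $u_0$ in a cube of level greater than $k_2$. By (F2), its value is $(\sum_qV_q-1)_+$, the sum being over its $\mu$ lower children. By induction, for $u\le u_0$,
$$X_j(u)=\mu^j(X_0(u)-\vartheta_j)_+,\qquad \vartheta_j=\mu^{-1}+\dots+\mu^{-j}<1 .$$

The intervals $(\vartheta_{j-1},\vartheta_{j+1})$ with $j$ even are disjoint, and only boundedly many of them contain the value of $X_0$ at a breakpoint. We can thus choose $j$ such that $X_0$ is linear, with slope at least $2a^{d-1}$, while it crosses $(\vartheta_{j-1},\vartheta_{j+1})$, and such that
$$C_2h^{-1/(d+1)}\le\ell:=a2^{k_2+j}\le C_3h^{-1/(d+1)} .$$
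Here $C_2$ is as large as we wish. Put $k=k_2+j$. For small $h_0$, $j$ is large and $k<K$.

Let $\alpha$ be $\mu^{-j}$ divided by this slope, so that $\alpha\le C\ell^{1-d}$, and let $\delta=1/(2\mu)$. Then
$$0<X_j(u)<\delta\quad\Longrightarrow\quad u<u_0\ \text{ and }\ X_0(u-\alpha)=X_0(u)-\mu^{-j}.\tag{14}$$

*Step 2: a horizon with shallow dents.* Fix a smooth 1-periodic function $\chi$ with values in $[0,1]$, equal to 0 on $[0,1/8]$ and to 1 on $[1/4,7/8]$. Let
$$G=\{x_d\le-\alpha\chi(x_1/\ell)\}\subset H=\{x_d\le0\},$$
with $\partial H$ placed at mid-height of the image. In the original units, the second derivative of this horizon is at most $C\ell^{-d-1}/h$. So $G\in\mathcal G$ if $C_2$ is large.

Let $Q$ have level $k$, and suppose that $\partial H$ is at a height $u$ above its bottom with $0<X_j(u)<\delta$. We claim that
$$f_G(A)-m_Q(A)\le-\delta\quad\text{for every nonempty union of atoms }A\subset Q.\tag{15}$$
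This is clear for $A=Q$, so it suffices to bound $S_Q(f_G)$. Consider the dyadic cubes along the bottom of $Q$ with levels greater than $k_2$. They form a $\mu$-ary tree. Unfolding (F2), $S_Q$ is the maximum of
$$\sum\{V_q:\ q\text{ is a bottom cube of level }k_2\text{ with parent in }\mathcal T\}-\#\mathcal T$$
over the subtrees $\mathcal T$ containing $Q$.

For $f_H$, the complete tree scores $X_j(u)$. Any other subtree omits a complete branch with score $X_i(u)$ for some $i<j$. As $X_{i+1}(u)>0$, we have $X_i(u)>1/\mu$. Such a subtree therefore scores less than $\delta-1/\mu=-\delta$, and its score for $f_G$ is no larger.

For $f_G$, at least half of the $\mu^j$ bottom cubes of level $k_2$ lie where $\chi=1$. By (14), each of them loses $\mu^{-j}$. The complete tree thus scores at most $\delta-1/2\le-\delta$. This proves (15).

*Step 3: counting shifts.* Let $z\in\partial G\cap\partial H$, and let $Q$ be the cube of level $k$ containing $z$. By stationarity we may fix $Q$ and take $z$ uniform in $Q$, independently of $w$, with $G$ and $H$ moving along with $z$.

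Let $\xi=\sum|w(I)|$, the sum being over the atoms of $Q$. For small $c_2$ we have $\mathbb E\xi\le C\sigma\ell^d\le\delta/6$, so $P(\xi<\delta/3)\ge1/2$. Given such a $w$, we have $V_Q(w-1)<\delta/3$ and $V_Q(w+1)>\delta$. By (5), the event
$$z\in A_Q(f_H+w),\qquad \delta/3<V_Q(f_H+w)<2\delta/3$$
has conditional probability $\delta/(6\ell^d)$. On this event $0<X_j(u)<\delta$, and (15) shows that $Q$ is empty for $f_G+w$.

Independently, $Q$ is an upper child of its parent with probability $1/2$. The sibling below $Q$ then lies in $H$, while the upper children of $Q$ lie outside $H$. All these cubes have volume greater than $2K$ when $h_0$ is small. On the event $\Omega_K$ centred at $z$, (F3) shows that no ancestor of $Q$ is empty for $f_H+w$, and none is full for $f_G+w$. The final label of $z$ is therefore 1 for $H$ and 0 for $G$.

Since $G\subset H$, the two labels are always ordered. With (7), we obtain
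$$1/2-\mathbb Ep^z\ge\frac{\delta}{24\,\ell^d}-\varepsilon^3\ge c\,h^{d/(d+1)} .$$
The part of $\partial G\cap\partial H$ in the image has area at least $c$. By (13), $\mathcal R_{\rm vote}\ge c\,h^{(2d+1)/(d+1)}$. ∎

**Proof of Proposition 4.1.** The process (4) has the law (1), with $G$ replaced by the union of the pixels whose centres lie in $G$. This union lies between the inner and outer parallel sets $G^-$ and $G^+$ of $G$ at distance $r=\sqrt d\,N^{-1/d}$. We may assume $r\le\rho/2$, since otherwise the bound is trivial.

The sets $G^\pm$ satisfy the ball conditions with $\rho/2$ in place of $\rho$, and also the curvature conditions if $G\in\mathcal G_+$. The proof of the upper bounds uses nothing else, so it applies to them. With the same noise, (F1) places the vote between the votes for $G^-$ and $G^+$. Finally $|(G^+\setminus G^-)\cap[0,1]^d|\le Cr$, which gives the result. ∎
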